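\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stable Reinforcement Learning at a Near-Minimax Price\\ with Variance-Weighted Entropy Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical confidence intervals remain valid on adaptively collected data when the collecting algorithm is \emph{stable} in the sense of Lai and Wei, meaning that its visit counts concentrate around deterministic values. Stable no-regret algorithms are known for bandits. We construct one for unknown episodic Markov decision processes, with no assumption on gaps, ties or reachability, and we determine the price of stability. Consider a reach-avoid problem with $D$ state-action pairs and $K$ episodes, and require the relative standard deviations of the visit counts to have Euclidean norm at most $\theta\le1$, after discounting pairs that are hardly visited. Once $K$ exceeds a fixed polynomial in $D/\theta$, the minimax regret is $D\sqrt K/\theta$ up to a factor $O(\log D)$. The upper bound contains no factor of the horizon or of $\log K$. Hence stability and valid Wald intervals are attainable with any regret budget that grows faster than $\sqrt K$. The algorithm follows a short optimistic pilot with a sequence of occupation-measure programs regularized by a variance-weighted entropy.
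\end{abstract}

\noindent\textit{Key words:} Reinforcement learning, adaptive inference, stability, entropy regularization.

\section{Introduction}

The data gathered by a reinforcement learning (RL) algorithm are often used afterwards to answer statistical questions. An engineer may want an error bar on the probability that an action leads to an unsafe state, or that a given policy reaches the goal. The textbook intervals can fail here, because the number of samples from each state-action pair depends on the samples themselves \cite{zjm}. Lai and Wei \cite{laiwei} gave a condition under which they survive. In a tabular model it says that each visit count, divided by a suitable deterministic number, tends to one.

We ask whether an algorithm that explores an unknown Markov decision process (MDP) efficiently can meet this condition, and how much regret it must give up. Our tool comes from Mazumdar, Wisniewski and Bujorianu \cite{mwb}. To stop the solution of an optimistic linear program from jumping between vertices, they add an entropy of the occupation measure in which each term is weighted by the statistical uncertainty of its pair. Their subject is safe exploration, and they do not consider visit counts or inference. We use their idea, but none of their theorems.

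\medskip\noindent\textbf{\textit{Related literature:}} Three lines of work bear on the question.

\textit{Stability of bandit algorithms:} The upper confidence bound (UCB) algorithm is stable \cite{kz21,kz24,hkz}, at the cost of factors in the regret that grow with $K$. Stable algorithms based on regularized mirror descent appear in \cite{pk25b,hsck}. A broad class of minimax-optimal optimistic algorithms is unstable \cite{pk25a}. The work closest to ours is that of Chen and Lu \cite{chenlu}. They prove that the product of the worst-case regret and the worst-case standard deviation of the pull counts is $\Omega(K^{3/2})$ whenever the regret is sublinear, and they match this up to logarithmic factors with a tuned UCB. In all of these works the learner can sample any arm directly. In an MDP a pair must first be reached through unknown dynamics, and each count depends on every decision upstream.

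\textit{Inference and reproducibility in RL:} Unstable designs can be handled by reweighting the estimator \cite{hadad,sz}, which requires the logged action probabilities and conditions on exploration. Replicable RL \cite{hlyy} asks that two runs with a shared random seed return the same final policy. In \cite{hussing}, a temperature proportional to the disagreement between runs keeps their policies close. These works do not bound the fluctuation of the visit counts of a no-regret learner.

\textit{Regularization and exploration:} An uncertainty-weighted entropy of the occupation measure is also used in the Bayesian method of \cite{vapor}. Adding a logarithmic barrier to an entropy is a known device in adversarial online learning \cite{bcl,jinluo}. Designs that cover all near-optimal policies are central to batched RL \cite{zjzj}. Bonuses inversely proportional to the count are taken from \cite{menard,szz}, and the comparison of models by Hellinger distance from \cite{fkqr}.

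\medskip\noindent\textbf{\textit{Our contributions:}} We measure instability by the Euclidean norm of the relative standard deviations of the counts. For $K$ above a polynomial threshold, we prove the following.
\begin{enumerate}[i)]
\item We give an algorithm that, on every MDP, has instability at most $\theta$ and expected regret $O(D\log D\,\sqrt K/\theta)$. To our knowledge it is the first no-regret algorithm for MDPs with a stability guarantee.
\item We prove a lower bound of $\Omega(D\sqrt K/\theta)$ by a fixed-point and volume argument. The price is thus linear in $D$. We are not aware of an earlier determination of this dependence, even for bandits.
\item We show that the ordinary Wald intervals for transition probabilities and policy values, computed from all the data, are asymptotically valid.
\item We locate the threshold for uniform stability. It is attainable with any regret budget $r_K$ such that $r_K/\sqrt K\to\infty$, and not with regret $O(\sqrt K)$. For bandits the negative half is due to \cite{chenlu}, and the positive half removes the logarithmic factors in their upper bound.
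\end{enumerate}

Section~\ref{s:back} formulates the problem. Section~\ref{s:pilot} presents the optimistic pilot and Section~\ref{s:main} the main algorithm. Section~\ref{s:low} gives the example behind the lower bound, and Section~\ref{s:conc} concludes. The remaining proofs are in the Appendix.

\section{Background and Problem Formulation}\label{s:back}

The MDP has $S$ living states, $A\ge2$ actions and two terminal states, \emph{goal} and \emph{unsafe}. The living states form known nonempty layers $\mathcal X_1=\{x_0\},\mathcal X_2,\dots,\mathcal X_T$. Let $Z$ be the set of pairs $z=(x,a)$ with $x$ living, and let $D=|Z|=SA$. From a pair in layer $t$ the process moves to layer $t+1$ or to a terminal state, according to an unknown kernel $P(z,\cdot)$. Each pair has at most $D$ possible successors. The case $T=1$ is the Bernoulli bandit. We write $Pf(z)=\sum_yP(z,y)f(y)$ and $a\vee b=\max\{a,b\}$.

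The value $V(\pi)$ of a policy is the probability of reaching the goal from $x_0$, so $1-V(\pi)$ is the safety function of \cite{mwb}. We write $V^\pi(x)$ and $V^*(x)$ for the value and the optimal value from $x$. Both equal $1$ at the goal and $0$ at the unsafe state. The gap and the variance of $z=(x,a)$ are
\[
g(z)=V^*(x)-PV^*(z)\in[0,1],\qquad v(z)=\Var_{P(z,\cdot)}(V^*).
\]
The occupation measure $\xi^\pi(z)$ is the probability that $\pi$ visits $z$. These measures form the polytope
\[
\Omega(P)=\Big\{\xi\ge0:\ \sum_a\xi(y,a)=\mathbf 1\{y=x_0\}+\sum_z\xi(z)P(z,y)\ \text{ for all living }y\Big\}.
\]
Each $\xi\in\Omega(P)$ is generated by the Markov policy $\pi(a|x)\propto\xi(x,a)$, taken uniform where the flow is zero. We put $\Delta(\xi)=\ip{\xi}{g}$, so that $\Delta(\xi^\pi)=V^*(x_0)-V(\pi)$.

A learning algorithm knows $K$ and plays $K$ episodes. Its regret $R(K)$ is the sum of $\Delta(\xi^\pi)$ over the policies that it plays, and $N(z)$ is its total number of visits to $z$.

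\begin{defn}[Instability]
For a floor $b>0$, the instability of an algorithm on the kernel $P$ is
\[
I_b=\bigg(\sum_{z\in Z}\frac{\Var N(z)}{(\E N(z)+b)^2}\bigg)^{1/2}.
\]
\end{defn}
The Lai--Wei condition asks that the normalized design matrix tend to the identity. The quantity $I_b$ is the root-mean-square Frobenius distance between the identity and $\operatorname{diag}\big((N(z)+b)/(\E N(z)+b)\big)$. Some floor is needed, since no algorithm can steady the count of a state that is reachable only with probability $1/K$. Our results hold for a wide range of floors, down to ones polylogarithmic in $K$.

\begin{defn}[Reachability]
The reachability of a pair is $w(z)=\max_\pi\xi^\pi(z)$.
\end{defn}

\noindent\textbf{\textit{The learning problem:}} Given $\theta\in(0,1]$, determine
\[
R^*(K,\theta,b)=\inf\Big\{\sup_P\E R(K):\ \text{algorithms with }\sup_PI_b\le\theta\Big\}.
\]
The suprema run over all kernels on the given layers. No safety constraint is imposed during learning. Our algorithms use the parameters
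\begin{gather*}
\ell=\ln(2D),\qquad L=10\ln K,\qquad B=\frac{10^4D^4L^2}{\theta},\qquad M=\lceil24\log_2B\rceil,\qquad\omega=2^M,\\
n_0=\Big\lfloor\frac K{2\omega^3}\Big\rfloor,\qquad\varphi=\frac{\omega^5}K,\qquad\lambda=\frac{10^4\,\ell}{\theta\sqrt K}.
\end{gather*}

\begin{assum}\label{a:K}
$K\ge B^{300}$.
\end{assum}
This holds once $K$ exceeds a fixed polynomial in $D/\theta$, and it places no restriction on $P$. We have not optimized the exponent. The assumption is in force for the upper bounds only.

\section{Optimistic Pilot Algorithm}\label{s:pilot}

The main algorithm needs a rough model that is most accurate where good policies go. We obtain it from $n_0$ episodes of optimistic play with a large bonus. Hats denote quantities computed under an empirical kernel. A row with no samples is set to an arbitrary fixed distribution on the possible successors.

\begin{algorithm}[h]
\caption{Optimistic pilot}\label{alg:pilot}
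\begin{algorithmic}[1]
\For{$k=1,\dots,n_0$}
\State Form the counts $n^k(z)$ and the empirical kernel from the first $k-1$ episodes.
\State By backward induction, find a Markov policy $\pi^k$ that maximizes
\[\widehat V(\pi)+2B\sqrt{n_0}\,\sum_z\frac{\widehat\xi^\pi(z)}{n^k(z)\vee1}.\]
\State Play $\pi^k$ for one episode.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Regret and coverage of the pilot]\label{t:pilot}
With probability at least $1-K^{-5}$, the regret of Algorithm~\ref{alg:pilot} is at most $B^2\sqrt{n_0}$, and its final counts $N_0$ satisfy
\begin{equation}\label{e:pilot}
\sum_z\frac{\xi(z)}{N_0(z)\vee1}\le\frac{B^2}{n_0}+\frac{\Delta(\xi)}{\sqrt{n_0}}\qquad\text{for all }\xi\in\Omega(P).
\end{equation}
\end{thm}

We claim no stability for the pilot. Its regret bound will imply that its counts are negligible, at every pair, next to the floor and the counts collected later.

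\section{Entropy-Regularized Stable RL (ER-Stable) Algorithm}\label{s:main}

\subsection*{Controlling the response to estimation noise}

A plan computed from an estimated model has two sources of instability.
\begin{itemize}
\item A pair with little flow can have that flow multiplied by a large factor at almost no cost in value. A logarithmic barrier penalizes such relative changes. It also makes the plan cover every near-optimal policy.
\item Between nearly tied routes, the split of the flow follows the estimation noise. After $n$ episodes with occupation $\xi$, the noise in $PV^*(z)$ has variance about $v(z)/(n\xi(z))$. An entropy term weighted by $v(z)$ has curvature $v(z)/\xi(z)$, which is proportional to this variance at every pair.
\end{itemize}

The second term is the regularizer of \cite{mwb}, with the variance in place of the confidence width. Let $H(u)=u\ln(2/u)$. After the pilot, which we call stage $0$, there are $M$ further stages, with
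\[
n_j=8^jn_0\quad(1\le j<M),\qquad n_M=K-\sum_{j<M}n_j,\qquad\lambda_j=4^{M-j}\lambda .
\]
Given a kernel $\widehat P_j$ and the variances $\widehat v_j(z)$ of its own optimal value function, stage $j$ solves the strictly concave program
\begin{equation}\label{e:prog}
\max_{\xi\in\Omega(\widehat P_j)}\ \frac1{\lambda_j}\sum_z\xi(z)\widehat P_j(z,\mathrm{goal})+\sum_z\ln\big(\xi(z)+\varphi\big)+\frac D\ell\sum_z\widehat v_j(z)\,H\big(\xi(z)+\varphi\big).
\end{equation}
The shift $\varphi$ makes the program insensitive to flows that are too small to estimate.

\begin{algorithm}[h]
\caption{ER-Stable}\label{alg:main}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:pilot}.
\For{$j=1,\dots,M$}
\State If $j\ge2$ and $N_{j-1}(z)\ge n_{j-1}\varphi$, let $\widehat P_j(z,\cdot)$ be the empirical row from stage $j-1$.
\State For every other $z$, let $\widehat P_j(z,\cdot)$ be the empirical row from the pilot.
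\State Solve \eqref{e:prog}, and let $\pi_j$ be the Markov policy of the solution.
\State Play $\pi_j$ for $n_j$ episodes, and record the counts $N_j(z)$ of this stage.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[ER-Stable is stable]\label{t:stab}
For every kernel $P$ and every $b\ge B^{125}$, Algorithm~\ref{alg:main} satisfies
\[
I_b\le\theta\qquad\text{and}\qquad\E N(z)\ge\frac{w(z)\sqrt K}{4\theta}-b\quad\text{for all }z.
\]
\end{thm}

\begin{thm}[Regret bound of ER-Stable]\label{t:reg}
For every kernel $P$, Algorithm~\ref{alg:main} satisfies
\[
\E R(K)\le10^6\,\frac{D\ln(2D)\sqrt K}{\theta}.
\]
\end{thm}

In the next statement, hats refer to the plain empirical kernel of all $K$ episodes.

\begin{cor}[Wald intervals are valid]\label{c:wald}
Fix the layers and the actions. Let $K\to\infty$, and run Algorithm~\ref{alg:main} with $\theta_K\to0$ and $\theta_K\ge1/\ln K$.
\begin{enumerate}[i)]
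\item Let the kernel vary arbitrarily with $K$, and let $Z'$ be a fixed set of pairs with $w(z)\ge K^{-1/3}$. Then $N(z)/\E N(z)\to1$ in $L^2$ for each $z\in Z'$. If the functions $f_z$ take values in $[0,1]$ and their variances under $P(z,\cdot)$ stay bounded away from zero, then the statistics
\[
\frac{\sqrt{N(z)}\,(\widehat P-P)f_z(z)}{\sqrt{\Var_{\widehat P(z,\cdot)}(f_z)}},\qquad z\in Z',
\]
converge jointly in law to independent standard normal variables.
\item Fix $P$ and a Markov policy $\pi$ such that $\xi^\pi(z)\Var_{P(z,\cdot)}(V^\pi)>0$ for some $z$. Then $(\widehat V(\pi)-V(\pi))/\widehat s$ converges in law to a standard normal variable, where
\[
\widehat s^{\,2}=\sum_z\frac{\widehat\xi^\pi(z)^2\,\Var_{\widehat P(z,\cdot)}(\widehat V^\pi)}{N(z)\vee1}.
\]
\end{enumerate}
\end{cor}

\begin{rem}
The analyst needs only the table of observed transitions. The kernels in part i) may have ties, or gaps of order $K^{-1/2}$, which is the regime in which Wald intervals typically fail.
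\end{rem}

\section{A Worst-Case Example}\label{s:low}

In this section we assume $S\ge2T-2$. This covers bandits and every structure with at least two states in each layer after the first.

\begin{thm}[Lower bound]\label{t:low}
Suppose that an algorithm has $\E R(K)\le R$ for every kernel, where $0<R<K/(16D)$. Then there are a kernel and a set $Z'$ of pairs with $w(z)\ge1/S$ such that
\[
\sum_{z\in Z'}\Var\frac{N(z)}K\ge\frac K{(410R)^2}\qquad\text{and}\qquad I_b\ge\frac{D\sqrt K}{1300R}\quad\text{for all }b\le K/D.
\]
\end{thm}

\begin{proof}
Choose one \emph{corridor} state in each of the layers $1,\dots,T-1$, and call the other $S'=S-T+1\ge S/2$ living states \emph{rooms}. Transitions out of the corridor ignore the action, and are chosen so that each episode enters one uniformly random room. In room $i$, action $a$ ends the episode and reaches the goal with probability $1/2+t_{i,a}$. We fix $t_{i,A}=0$. Let $Z'$ consist of the other $d=S'(A-1)$ room pairs, and let their parameters range over the cube $[-1/4,1/4]^d$. Put $D'=S'A\le2d$ and $r=R/K$.

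Let $f_{i,a}(t)=S'\,\E_tN(i,a)/K$. These functions are polynomials in $t$, and
\begin{equation}\label{e:lowreg}
\sum_af_{i,a}(t)=1,\qquad\sum_{i,a}f_{i,a}(t)\,g(i,a)\le S'r .
\end{equation}
In particular, a pair with gap at least $1/4$ has $f_{i,a}\le4S'r<1/(4A)$. Write $f=(f_z)_{z\in Z'}$ and $Q=[\frac1{4A},\frac1{2A}]^d$.

\emph{The image of $f$ contains $Q$.} Fix $q\in Q$. By Brouwer's theorem, the map that sends $t$ to the projection of $t+q-f(t)$ on the cube has a fixed point $t$. If $t_z=-1/4$, then $f_z(t)\ge q_z\ge1/(4A)$ although $g(z)\ge1/4$, which is impossible. So $f_z(t)\le q_z$ for all $z\in Z'$, with equality unless $t_z=1/4$. It follows that $f_{i,A}(t)\ge1/2$ in every room. Hence $g(i,A)<1/4$, no coordinate equals $1/4$, and $f(t)=q$.

\emph{The preimage of $Q$ is small.} Let $f(t)\in Q$. Since $|t_{i,a}|\le g(i,a)+g(i,A)$ and $f_{i,A}\ge1/2$, inequality \eqref{e:lowreg} gives
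\[
\|t\|_1\le\sum_{z\in Z'}g(z)+A\sum_ig(i,A)\le4AS'r\le8dr .
\]
So $f^{-1}(Q)$ has volume at most $(16dr)^d/d!\le(16er)^d$. By the area formula, the integral of $|\det\nabla f|$ over this compact set is at least $\operatorname{vol}Q=(4A)^{-d}$. At some point $t\in f^{-1}(Q)$ we therefore have $|\det\nabla f|^{1/d}\ge1/(174Ar)$. The arithmetic-geometric mean inequality for the squared singular values then gives
\[
\|\nabla f(t)\|_F^2\ge\frac d{(174Ar)^2}.
\]

\emph{Sensitivity forces variance.} At this $t$, the score for $t_y$ is the sum of the centered outcomes observed at $y$, divided by $1/4-t_y^2$. The scores are martingale sums, and only one of them moves in each episode, so they are orthogonal. The variance of the score for $t_y$ is at most $\frac{16}3\E N(y)\le8K/(3D')$. Its covariance with $N(z)$ is $\partial_y\E N(z)$. Bessel's inequality yields
\[
\sum_{z\in Z'}\Var N(z)\ge\frac{3D'}{8K}\Big(\frac K{S'}\Big)^2\|\nabla f(t)\|_F^2\ge\frac{3d}{8D'}\cdot\frac K{(174r)^2}\ge\frac{K^3}{(410R)^2}.
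\]
Finally, $\E N(z)+b\le K/(2D')+K/D\le2K/D$ on $Z'$, which gives the bound on $I_b$.
\end{proof}

Call a sequence of algorithms \emph{uniformly stable} if, for every sequence of kernels and every pair with $w(z)\ge K^{-1/3}$, there are constants $m_K$ such that $N(z)/m_K\to1$ in probability.

\begin{cor}[The price of stability]\label{c:price}
\leavevmode
\begin{enumerate}[i)]
\item Under Assumption~\ref{a:K}, for every floor $b\in[B^{125},K/D]$,
\[
\frac1{1300}\cdot\frac{D\sqrt K}\theta\le R^*(K,\theta,b)\le10^6\ln(2D)\cdot\frac{D\sqrt K}\theta .
\]
\item Fix the layers and the actions. If $r_K/\sqrt K\to\infty$, some uniformly stable sequence has worst-case expected regret at most $r_K$ for all large $K$. No uniformly stable sequence has worst-case expected regret $O(\sqrt K)$.
\end{enumerate}
\end{cor}

\begin{proof}
Part i) combines Theorems~\ref{t:stab}--\ref{t:low}, since $K/(16D)\ge D\sqrt K/\theta$ under Assumption~\ref{a:K}. For the first claim of ii), take $\theta_K=(1/\ln K)\vee(10^6D\ell\sqrt K/r_K)$ and apply Theorem~\ref{t:reg} and Corollary~\ref{c:wald}. For the second, note that $N(z)\le K$, so $N(z)/m_K\to1$ in probability forces $\Var(N(z)/K)\to0$. This contradicts Theorem~\ref{t:low} when $R=O(\sqrt K)$.
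\end{proof}

\section{Conclusion and Future Works}\label{s:conc}

An entropy whose curvature matches the estimation noise yields an RL algorithm with stable visit counts on every episodic MDP. Its regret is optimal among equally stable algorithms up to a factor $O(\log D)$, and its data can be analyzed with classical intervals.

Two limitations remain. First, the polynomial in Assumption~\ref{a:K} has a high degree, so the result identifies the price of stability without giving a practical tuning. Second, if only the largest relative standard deviation is constrained, rather than the Euclidean norm, our bounds become $\Omega(\sqrt{DK}/\theta)$ and $O(D\log D\sqrt K/\theta)$. We do not know the correct power of $D$ in that case. It would also be useful to combine stability with the episode-wise safety constraint of \cite{mwb}.

\section*{Appendix}

The definitions and Assumption~\ref{a:K} give the following inequalities, which we use freely:
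\begin{gather*}
B^{24}\le\omega\le K^{1/12},\qquad n_0\ge\frac K{4\omega^3},\qquad n_0\varphi\ge\frac{\omega^2}4,\qquad n_M\ge\frac K2,\qquad1\le\lambda\sqrt K\le B,\\
\beta:=\frac{2\varphi}\lambda\le\frac2\omega,\qquad n_j\lambda_j\le2^{j-M}K\lambda,\qquad n_{j-1}\lambda_j^2\ge\frac{2^{M-j}K\lambda^2}{32},\qquad\lambda_1\sqrt{n_0}\ge B^{11}.
\end{gather*}
For an occupation measure $\xi$ we write $u=\xi+\varphi$, with matching subscripts and superscripts. For $j\ge1$ let
\[
\xi_j=\xi^{\pi_j},\qquad\mu_j=\frac{N_j}{n_j}+\varphi,\qquad C_j(\xi)=\sum_z\frac{u(z)}{\mu_j(z)} .
\]

We realize the process by giving each pair, in each stage, an independent list of i.i.d.\ successors. The $i$th visit reads the $i$th entry. For $j\ge1$, put $\nu_j(z)=\lceil2n_ju_j(z)\rceil$, which is independent of the lists of stage $j$. Let $G_j$ be the least $G\ge0$ such that, for every $z$ and every $n\le\nu_j(z)$, the entries $y_1,y_2,\dots$ of the stage-$j$ list of $z$ satisfy
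\[
\Big|\sum_{i\le n}\big(V^*(y_i)-PV^*(z)\big)\Big|\le\sqrt{2\nu_j(z)v(z)G}+G .
\]
For the pilot, let $U^k(\pi)=\sum_z\xi^\pi(z)/(n^k(z)\vee1)$. The \textbf{\textit{good event}} $\mathcal G$ is the event that all of the following hold.
\begin{enumerate}[(G1)]
\item In each list of each pair $z$, and for all $n\le K$ and $y$, the frequency $\widehat p$ of $y$ among the first $n$ entries satisfies $(\sqrt{\widehat p}-\sqrt{P(z,y)})^2\le L/n$.
\item $\sum_kU^k(\pi^k)\le4DL$, and $N_0(z)\le2\sum_k\xi^{\pi^k}(z)+L$ for all $z$.
\item For all $j\ge1$ and all $z$, $|\mu_j(z)/u_j(z)-1|\le1/B$ and $G_j\le L$.
\end{enumerate}

\begin{lem}\label{l:good}
$\Pr[\mathcal G]\ge1-K^{-5}$, and $\|G_j\|_{L^4}\le3\ell$ for each $j$.
\end{lem}
\begin{proof}
The Bernoulli relative entropy between $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. By Chernoff's bound, each inequality in (G1) therefore fails with probability at most $2e^{-L}$.

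For adapted variables $X_k\in[0,1]$ with conditional means $m_k$, each of $\sum X_k\le2\sum m_k+L$ and $\sum m_k\le2\sum X_k+2L$ fails with probability at most $e^{-L}$. The first gives the bound on $N_0$. Apply the second to $X_k=T^{-1}\sum1/(n^k(z)\vee1)$, summed over the pairs visited in episode $k$. Since $T\sum_kX_k\le D(2+\ln K)$, this gives the rest of (G2).

By Bernstein's inequality, $|N_j(z)-n_j\xi_j(z)|\le\sqrt{2Ln_j\xi_j(z)}+L$ except with probability $2e^{-L}$. The right side is at most $n_ju_j(z)/B$, because $n_ju_j(z)\ge\omega^2/4$. The maximal form of Bernstein's inequality gives $\Pr[G_j>s]\le2De^{-s}=e^{\ell-s}$, and hence the moment bound. A union bound with $e^{-L}=K^{-10}$ completes the proof.
\end{proof}

\begin{lem}[Comparison of models]\label{l:sim}
Suppose that $(\sqrt{\widehat P(z,y)}-\sqrt{P(z,y)})^2\le L/(n(z)\vee1)$ for all $z,y$, and let $\delta(z)=\|\widehat P(z,\cdot)-P(z,\cdot)\|_1$. Fix a Markov policy, with occupation measures $\xi,\widehat\xi$ and values $V,\widehat V$ under the two kernels. Put $U=\sum_z\xi(z)/(n(z)\vee1)$, and define $\widehat U$ likewise. Then:
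\begin{enumerate}[i)]
\item $(\sqrt{\widehat V}-\sqrt V)^2$ and each $(\sqrt{\widehat\xi(z)}-\sqrt{\xi(z)})^2$ are at most $D^2L\min\{U,\widehat U\}$;
\item $\widehat U\le4D^3L\,U$ and $U\le4D^3L\,\widehat U$;
\item $\ip\xi\delta\le\sqrt{BU}$.
\end{enumerate}
\end{lem}
\begin{proof}
Use the Hellinger distance $\|\sqrt p-\sqrt q\|_2$. Its square between the two rows at $z$ is at most $DL/(n(z)\vee1)$. For $0\le t\le T$, consider the trajectory law that uses $P$ in the first $t$ layers and $\widehat P$ afterwards. The squared distance between laws $t-1$ and $t$ is the sum, over $z$ in layer $t$, of $\xi(z)$ times the squared row distance. By the triangle and Cauchy--Schwarz inequalities, the squared distance between the two extreme laws is at most $TDL\,U\le D^2L\,U$. The same holds with $\widehat U$ by symmetry. Passing to an event does not increase the distance, which proves i).

By i), $\widehat\xi(z)\le2\xi(z)+2D^2LU$. Dividing by $n(z)\vee1$ and summing gives the first bound of ii), and the second is symmetric. Finally, $\delta(z)^2\le4DL/(n(z)\vee1)$ and $\sum_z\xi(z)\le T$, so Cauchy--Schwarz gives iii).
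\end{proof}

\noindent\textbf{\textit{Proof of Theorem~\ref{t:pilot}:}} Work on $\mathcal G$. In episode $k$, Lemma~\ref{l:sim} gives, for every Markov policy,
\[
|\widehat V(\pi)-V(\pi)|\le2\sqrt{B\widehat U^k(\pi)}\le n_0^{-1/2}+B\sqrt{n_0}\,\widehat U^k(\pi).
\]
Apply this to $\pi$ and to $\pi^k$, and use the optimality of $\pi^k$. We get
\[
\Delta(\xi^{\pi^k})+B\sqrt{n_0}\,\widehat U^k(\pi)\le\Delta(\xi^\pi)+3B\sqrt{n_0}\,\widehat U^k(\pi^k)+2n_0^{-1/2}.
\]
By Lemma~\ref{l:sim}~ii) and (G2), $B\widehat U^k(\pi)\ge U^k(\pi)$ and $\sum_k\widehat U^k(\pi^k)\le16D^4L^2$. Summing over $k$ yields
\[
\sum_k\Delta(\xi^{\pi^k})+\sqrt{n_0}\sum_kU^k(\pi)\le n_0\Delta(\xi^\pi)+B^2\sqrt{n_0}.
\]
An optimal $\pi$ gives the regret bound. Since $n^k\le N_0$, a general $\pi$ gives \eqref{e:pilot}.\qed

\medskip
We now compare \eqref{e:prog} with an idealized program over the true polytope. For $e\in\mathbb R^Z$ and $\xi\in\Omega(P)$, let
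\[
F_j(\xi;e)=\frac{\ip\xi{e-g}}{\lambda_j}+\sum_z\ln u(z)+\frac D\ell\sum_zv(z)H(u(z)).
\]
Put $e_1=0$, and $e_j=(\widehat P_j-P)V^*$ for $j\ge2$. Let $\xi_j^\circ$ maximize $F_j(\cdot\,;e_j)$, and let $\xi_j^*$ maximize $F_j(\cdot\,;0)$. The measure $\xi^*_j$ is deterministic.

\begin{lem}[Optimality implies coverage]\label{l:opt}
Every $\xi\in\Omega(P)$ satisfies $\ip\xi v\le1$. If $\xi'$ maximizes $F_j(\cdot\,;e)$, then for all $\xi\in\Omega(P)$,
\begin{equation}\label{e:opt}
\sum_z\frac{u(z)}{u'(z)}+\frac{\Delta(\xi')}{\lambda_j}\le4D+\frac{\Delta(\xi)+\ip{\xi+\xi'}{|e|}}{\lambda_j}.
\end{equation}
\end{lem}
\begin{proof}
Let $J=1-V^*$. For $z=(x,a)$ we have $PJ(z)\ge J(x)\ge0$, so $v(z)\le P(J^2)(z)-J(x)^2$. Summing along a trajectory gives $\ip\xi v\le1$.

On $(0,2]$ we have $0\le H(s)\le\ell s+1/D$. Since $\ip uv\le2$, it follows that $0\le\sum_zv(z)H(u(z))\le3\ell$. Now expand the first-order condition $\ip{\nabla F_j(\xi';e)}{\xi-\xi'}\le0$. The barrier contributes $\sum_zu(z)/u'(z)-D$. By concavity, the entropy contributes at least its increment from $\xi'$ to $\xi$, which is at least $-3D$. Rearranging gives \eqref{e:opt}.
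\end{proof}

For $j\ge2$, define the random variables
\[
\alpha_j=\frac{24\,G_{j-1}}{n_{j-1}\lambda_j^2},\qquad c_j=4D+\frac{c_{j-1}}2+6\alpha_j,\qquad\text{with }c_1=4D.
\]
Lemma~\ref{l:good} and the choice of $\lambda$ give
\begin{equation}\label{e:mom}
\|\alpha_j\|_{L^4}\le2.4\cdot10^{-5}\,\frac{\theta^2\,2^{j-M}}\ell,\qquad\|c_j\|_{L^4}\le9D.
\end{equation}
On $\mathcal G$ we also have $\alpha_j\le L$ and $c_j\le8D+12L\le B/10$.

\begin{lem}[Size of the noise]\label{l:noise}
On $\mathcal G$, for $j\ge2$, all $z$ and all $\xi\in\Omega(P)$,
\[
\frac{|e_j(z)|}{\lambda_j}\le\sqrt{\frac{\alpha_jv(z)}{\mu_{j-1}(z)}}+\frac\beta{\mu_{j-1}(z)},\qquad\frac{\ip\xi{|e_j|}}{\lambda_j}\le\frac{C_{j-1}(\xi)}{10}+3\alpha_j .
\]
\end{lem}
\begin{proof}
Drop the index $j-1$ and the argument $z$. If the row comes from the pilot, then $\mu<2\varphi$, so $|e_j|\le1\le2\varphi/\mu$. Otherwise $N\ge n\mu/2$, and (G3) gives $N\le\nu\le3n\mu$. The definition of $G$ then gives
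\[
|e_j|\le\sqrt{\frac{24vG}{n\mu}}+\frac{2G}{n\mu}.
\]
Since $G\le L\le n\varphi$, the first bound follows in both cases. By Cauchy--Schwarz and $\ip\xi v\le1$, it implies $\ip\xi{|e_j|}/\lambda_j\le\sqrt{\alpha_jC(\xi)}+\beta C(\xi)$. Finally, $\sqrt{\alpha_jC}\le C/12+3\alpha_j$ and $\beta\le1/60$.
\end{proof}

\begin{lem}[The algorithm tracks the idealized program]\label{l:track}
On $\mathcal G$, for $1\le j\le M$, all $z$ and all $\xi\in\Omega(P)$,
\[
\text{\rm(a)}\ \ \Delta(\xi_j^\circ)\le2c_j\lambda_j,\qquad
\text{\rm(b)}\ \ \Big|\frac{u_j(z)}{u_j^\circ(z)}-1\Big|\le\frac2B,\qquad
\text{\rm(c)}\ \ C_j(\xi)\le2c_j+\frac{4\Delta(\xi)}{\lambda_j}.
\]
\end{lem}
\begin{proof}
We use induction on $j$. For $j\ge2$, statement (c) for $j-1$ reads
\begin{equation}\label{e:ih}
C_{j-1}(\xi)\le2c_{j-1}+\Delta(\xi)/\lambda_j .
\end{equation}

\emph{Step 1: the idealized design.} Inserting Lemma~\ref{l:noise} and \eqref{e:ih} in \eqref{e:opt} gives
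\begin{equation}\label{e:cov}
\sum_z\frac{u(z)}{u_j^\circ(z)}+0.9\,\frac{\Delta(\xi_j^\circ)}{\lambda_j}\le c_j+1.1\,\frac{\Delta(\xi)}{\lambda_j}.
\end{equation}
For $j=1$ this follows directly from \eqref{e:opt}. Taking $\xi$ optimal proves (a).

\emph{Step 2: accuracy of the model.} Fix a Markov policy $\pi$ with occupation measures $\xi$ and $\widehat\xi$ under $P$ and $\widehat P_j$. Put $h=h(\xi)=1+\Delta(\xi)/\lambda_j$ and $\epsilon=\omega^{-1/2}\le B^{-12}$. By (G1), Lemma~\ref{l:sim} applies, with $n(z)$ the sample size of the chosen row. For $j\ge2$, the rows taken from stage $j-1$ contribute at most $2C_{j-1}(\xi)/n_{j-1}$ to $U$. By \eqref{e:pilot}, \eqref{e:ih} and $\lambda_j\le\omega^2B/\sqrt K$,
\[
BU\le Bh\Big(\frac{2B^2}{n_0}+\frac{\lambda_j}{\sqrt{n_0}}\Big)\le\frac{h\,(8B^3\omega^3+2B^2\omega^{7/2})}K\le\epsilon^2\varphi h .
\]
Moreover $h\le2\sqrt K$, so $\varphi h\le1$. Lemma~\ref{l:sim} now gives, pointwise in $z$,
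\begin{equation}\label{e:acc}
\big|\sqrt{\widehat\xi}-\sqrt\xi\big|\le\epsilon\sqrt{\varphi h},\qquad|\widehat\xi-\xi|\le\epsilon\xi+2\epsilon\varphi h,\qquad\text{and also}\qquad\ip\xi\delta\le\epsilon .
\end{equation}

Let $W(x)$ be the largest expected sum of $\delta$ from $x$ under $P$, with $W=0$ at the terminal states. Backward induction shows that the optimal value functions of $\widehat P_j$ and $P$ differ by at most $W$. Hence $|\widehat v_j-v|\le3\delta+4PW$. For each $t$, apply the last bound of \eqref{e:acc} to the policy that follows $\pi$ through layer $t$ and then attains $W$. This shows that the sum of $\xi(z)PW(z)$ over layer $t$ is at most $\epsilon$. Therefore
\begin{equation}\label{e:var}
\ip\xi{|\widehat v_j-v|}\le7T\epsilon .
\end{equation}

Let $\widehat e=(\widehat P_j-P)V^*$. For $j\ge2$ we have $\widehat e=e_j$, and $\ip\xi{|\widehat e|}/\lambda_j\le Bh$ by Lemma~\ref{l:noise} and \eqref{e:ih}. For $j=1$, Lemma~\ref{l:sim}~iii), \eqref{e:pilot} and $\lambda_1\sqrt{n_0}\ge B^{11}$ give
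\begin{equation}\label{e:first}
\ip\xi{|\widehat e|}/\lambda_1\le\big(B^{-19}+B^{-10}h\big)^{1/2}\le B^{-4}h .
\end{equation}

\emph{Step 3: accuracy of the objective.} Let $\widehat F(\pi)$ be the objective of \eqref{e:prog} at $\widehat\xi$, minus $V^*(x_0)/\lambda_j$. By telescoping, $\widehat V(\pi)-V^*(x_0)=\ip{\widehat\xi}{\widehat e-g}$. We compare the three terms of $\widehat F(\pi)$ with those of $F_j(\xi;\widehat e)$.
\begin{itemize}
\item By \eqref{e:acc} and $\varphi\le\lambda_j$, the linear terms differ by at most $\epsilon h(1+B+4D)$.
\item The map $s\mapsto\ln(s^2+\varphi)$ is $\varphi^{-1/2}$-Lipschitz, so the barriers differ by at most $D\epsilon h$.
\item On $[\varphi,2]$ we have $|H'|\le L$ and $H(s)\le Ls$. By \eqref{e:acc}, \eqref{e:var} and $\varphi\le\epsilon$, the entropy terms differ by at most $DL(\epsilon T+2D\epsilon+7T\epsilon+D\epsilon)\le B\epsilon$.
\end{itemize}
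Adding \eqref{e:first} when $j=1$, we obtain, for every Markov policy,
\begin{equation}\label{e:obj}
|\widehat F(\pi)-F_j(\xi^\pi;e_j)|\le B^{-3}h(\xi^\pi).
\end{equation}

\emph{Step 4: the played design.} Let $\rho=u_j/u_j^\circ$ and $s=\max_z|\rho(z)-1|$. The policy $\pi_j$ maximizes $\widehat F$. Comparing it with the policy of $\xi_j^\circ$ through \eqref{e:obj} gives
\[
\sum_z\big(\rho(z)-1-\ln\rho(z)\big)\le F_j(\xi_j^\circ;e_j)-F_j(\xi_j;e_j)\le B^{-3}\big(h(\xi_j^\circ)+h(\xi_j)\big).
\]
The first inequality uses the first-order condition at $\xi_j^\circ$ and the concavity of the entropy. The left side is at least $\min\{s,s^2\}/4$. By (a), $h(\xi_j^\circ)\le B/4$, and
\begin{equation}\label{e:gap}
\Delta(\xi_j)\le(1+s)\ip{u_j^\circ}g\le(1+s)(2c_j\lambda_j+D\varphi).
\end{equation}
So $h(\xi_j)\le(1+s)B/4$. Thus $\min\{s,s^2\}\le2(1+s)/B^2$. This rules out $s\ge1$ and then gives $s\le2/B$, which is (b). By (b) and (G3), $\mu_j\ge u_j^\circ/2$, so \eqref{e:cov} gives (c).
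\end{proof}

The next lemma is where the weighted entropy does its work.

\begin{lem}[The entropy absorbs the noise]\label{l:stab}
Let $\rho_j=u_j^\circ/u_j^*$. Then $\rho_1\equiv1$. On $\mathcal G$, for $j\ge2$,
\[
\|\rho_j-1\|_2^2\le Y_j(2+Y_j),\qquad\text{where }Y_j=11c_j\Big(\frac{\ell\alpha_j}{8D}+\beta\Big).
\]
\end{lem}
\begin{proof}
The first claim holds because $e_1=0$. For $j\ge2$, write $\mu=\mu_{j-1}$, drop the index $j$ from $u^\circ$ and $u^*$, and let $\zeta=u^\circ-u^*$. Adding the first-order conditions at the two maximizers and using Lemma~\ref{l:noise},
\[
\sum_z\frac{\zeta^2}{u^\circ u^*}+\frac D\ell\sum_zv\,\zeta\ln\frac{u^\circ}{u^*}\le\frac{\ip\zeta{e_j}}{\lambda_j}\le\sum_z|\zeta|\Big(\sqrt{\frac{\alpha_jv}\mu}+\frac\beta\mu\Big).
\]
We have $\zeta\ln(u^\circ/u^*)\ge2\zeta^2/(u^\circ+u^*)$, and
\[
|\zeta|\sqrt{\frac{\alpha_jv}\mu}\le\frac D\ell\cdot\frac{2v\zeta^2}{u^\circ+u^*}+\frac{\ell\alpha_j}{8D}\cdot\frac{u^\circ+u^*}\mu .
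\]
The entropy term on the left cancels the first term of this bound. What remains is
\[
\sum_z\frac{(\rho_j-1)^2}{\rho_j}\le\Big(\frac{\ell\alpha_j}{8D}+\beta\Big)\big(C_{j-1}(\xi_j^\circ)+C_{j-1}(\xi_j^*)\big).
\]
By \eqref{e:opt} with $e=0$, $\Delta(\xi_j^*)\le4D\lambda_j$. By \eqref{e:ih} and Lemma~\ref{l:track}(a), the last bracket is at most $4c_{j-1}+2c_j+4D\le11c_j$. So the left side is at most $Y_j$. This also gives $\rho_j(z)\le2+Y_j$ for each $z$, and the claim follows.
\end{proof}

\noindent\textbf{\textit{Proof of Theorem~\ref{t:stab}:}} Let $b_0=\varphi(K-n_0)\in[1,B^{125}]$, and define the deterministic profile $n^*=\sum_{j\ge1}n_ju_j^*$. Note that $N+b_0=N_0+\sum_{j\ge1}n_j\mu_j$. From $n^*\ge Ku_M^*/2$ and \eqref{e:opt} with $e=0$,
\begin{equation}\label{e:dom}
\xi(z)\le\frac{2n^*(z)}K\Big(4D+\frac{\Delta(\xi)}\lambda\Big)\qquad\text{for all }\xi\in\Omega(P).
\end{equation}
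Apply this to the average occupation measure of the pilot, which has $\Delta\le B^2/\sqrt{n_0}$ on $\mathcal G$. With (G2) we get
\[
\frac{N_0(z)}{n^*(z)}\le\frac4K\big(4Dn_0+B^2\sqrt{n_0K}\big)+\frac{2L}{\omega^5}\le\frac1B .
\]
By (G3) and Lemma~\ref{l:track}(b), $|\mu_j/u_j^*-1|\le4/B+2|\rho_j-1|$. The weights $n_ju_j^*(z)/n^*(z)$ sum to one over $j$. Hence $X=(N+b_0)/n^*-1$ satisfies, on $\mathcal G$,
\[
\|X\|_2\le\frac{5\sqrt D}B+2\sum_{j=2}^M\sqrt{Y_j(2+Y_j)} .
\]
By \eqref{e:mom} and H\"older's inequality,
\[
\|Y_j\|_{L^2}\le3\cdot10^{-4}\,\theta^22^{j-M}+200D/\omega\le1,
\]
so $\E[Y_j(2+Y_j)]\le3\|Y_j\|_{L^2}$. Off $\mathcal G$ we use $\|X\|_2\le2K\sqrt D$. Minkowski's inequality gives
\[
\big(\E\|X\|_2^2\big)^{1/2}\le\frac{5\sqrt D}B+0.06\,\theta\sum_{i\ge0}2^{-i/2}+50M\sqrt{\frac D\omega}+\frac{2\sqrt D}{K^{3/2}}\le\frac\theta2 .
\]
In particular $\E N(z)+b_0\ge n^*(z)/2$. Since $\Var N(z)\le n^*(z)^2\,\E X(z)^2$, we conclude that $I_b\le I_{b_0}\le\theta$. Finally, \eqref{e:dom} and $4D+1/\lambda\le\theta\sqrt K$ give $n^*(z)\ge w(z)\sqrt K/(2\theta)$, which yields the bound on $\E N(z)$.\qed

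\medskip
\noindent\textbf{\textit{Proof of Theorem~\ref{t:reg}:}} On $\mathcal G$, the pilot has regret at most $B^2\sqrt{n_0}\le\sqrt K$, and \eqref{e:gap} gives $\Delta(\xi_j)\le(4c_j+1)\lambda_j$. The complement of $\mathcal G$ contributes at most $K^{-4}$. Using $\E c_j\le9D$,
\[
\E R(K)\le\sqrt K+1+37DK\lambda\sum_{j\le M}2^{j-M}\le10^6\,\frac{D\ell\sqrt K}\theta .
\]
This proves the theorem.\qed

\medskip
\noindent\textbf{\textit{Proof of Corollary~\ref{c:wald}:}} Here $B$ is polylogarithmic in $K$, so Assumption~\ref{a:K} holds for large $K$. Take $b=B^{125}$. For $z\in Z'$, Theorem~\ref{t:stab} gives $\E N(z)/b\to\infty$, and hence $N(z)/\E N(z)\to1$ in $L^2$.

The rest of i) is Anscombe's argument \cite{anscombe}. Realize the process with a single i.i.d.\ list for each pair. Let $\Sigma_n(z)$ be the centered sum of $f_z$ over its first $n$ entries, and let $m(z)=\lceil\E N(z)\rceil$. For any $\tau>0$, we have $|N(z)-m(z)|\le\tau m(z)$ with probability tending to one. Kolmogorov's maximal inequality on this window gives
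\[
\Sigma_{N(z)}(z)-\Sigma_{m(z)}(z)=o_P\big(\sqrt{m(z)}\big).
\]
The sums $\Sigma_{m(z)}(z)$ are independent and satisfy Lindeberg's condition. The same argument, applied to indicator functions, gives $\widehat P(z,\cdot)-P(z,\cdot)=O_P(m(z)^{-1/2})$. So the empirical variances are consistent, and Slutsky's lemma proves i).

For ii), every reachable pair has $m(z)\ge c\sqrt K/\theta_K$, where $c>0$ depends on $P$. With probability tending to one all such pairs are visited, and then $\widehat\xi^\pi(z)=0$ whenever $\xi^\pi(z)=0$. Let $Z'$ be the set of pairs with $s_z^2:=\xi^\pi(z)^2\Var_{P(z,\cdot)}(V^\pi)/m(z)>0$, and put $s^2=\sum_{z\in Z'}s_z^2$. Then $s^2\ge c'/K$ for some $c'>0$. In the identity
\[
\widehat V(\pi)-V(\pi)=\sum_z\widehat\xi^\pi(z)\,(\widehat P-P)V^\pi(z),
\]
only the pairs of $Z'$ contribute. By i), the sum divided by $s$ is asymptotically standard normal. The terms of $\widehat s^{\,2}$ from $Z'$ add up to $(1+o_P(1))s^2$. At any other pair with $\xi^\pi(z)>0$, the function $V^\pi$ is constant on the support of $P(z,\cdot)$. The empirical variance of $\widehat V^\pi$ there is thus $O_P(\theta_K/\sqrt K)$, and the corresponding term is $O_P(\theta_K^2/K)=o_P(s^2)$. Hence $\widehat s/s\to1$ in probability.\qed

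\end{document}
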